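\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\ls}{\mathcal{L}_{\Sigma}}
\newcommand{\Lax}{\mathbf{Lax}}
\newcommand{\Str}{\mathbf{Str}}
\newcommand{\Cl}{\mathrm{Cl}}
\newcommand{\two}{\mathbf{2}}
\newcommand{\con}{\mathtt{connected}}
\newcommand{\edge}{\mathtt{edge}}

\title{Finitary lax semantics for existential variables in logic programming: lower bounds on branching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Komendantskaya and Power model logic programs by coalgebras on a category of lax transformations. They treat existential variables with a finitary endofunctor, in place of an earlier, countably branching one. We ask whether any finitary endofunctor can also account for provability, over a countable signature with infinitely many ground terms. Every finitary endofunctor on their category has a cofree comonad. But none gives graph connectivity, their leading example, a two-valued semantics on atoms that stays sound and complete when facts are added. Countable branching suffices for every program. We characterise the programs that have such a semantics with a finitary functor, and show that over zero and successor they form a $\Pi^0_4$-complete set. We then allow auxiliary states, but require term-matching to detect proofs at a depth bounded in terms of the goal and the proof's height. A finitary functor then suffices exactly when all body atoms with existential variables can be deleted.

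\keywordname{ Logic programming, coalgebra, lax transformations, existential variables, finitary functors, cofree comonads.}
\end{abstract}

\section{Introduction}

We begin with two programs over the signature $\{\mathtt 0,\mathtt s\}$.

\begin{example}\label{ex:down}
The program Down has the clauses\\
$1.\ \mathtt{q}\gets\mathtt{r(z)}$\\
$2.\ \mathtt{r(x)}\gets\mathtt{r(s(x))}$
\end{example}

\begin{example}\label{ex:gc}
The graph connectivity program GC has the clauses\\
$1.\ \mathtt{connected(x,x)}\gets$\\
$2.\ \mathtt{connected(x,y)}\gets\mathtt{edge(x,z)},\mathtt{connected(z,y)}$
\end{example}

In both, $\mathtt z$ is \emph{existential}: it occurs in the body of a clause but not in the head. It ranges over infinitely many terms, so an and-or tree that tries every value branches infinitely. For Down that is avoidable: replacing the first clause by $\mathtt q\gets\mathtt{r(0)}$ loses no consequences, whatever facts are added later. We shall prove that for GC it is unavoidable, even if and-or trees are replaced by the behaviours of an arbitrary finitary functor, so long as each subgoal returns only success or failure.

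Komendantskaya, McCusker and Power~\cite{KMP} described variable-free programs as $P_fP_f$-coalgebras, where $P_f$ is the finite powerset functor, and obtained their and-or trees from the cofree comonad. Komendantskaya and Power~\cite{KP11} extended that to first-order programs using lax transformations. There they instantiated existential variables in all possible ways, which required countable powersets. In~\cite{KP16}, our starting point, they removed the countability. They introduced a category $Lax_{Inj}(\ls^{op},Poset)$ and a finitary endofunctor $P_{ff}$ on it, which treats an existential variable as a fresh name. The journal version~\cite{KP18} refines the construction towards the semantics of local state.

The purpose of $P_{ff}$ is to model coinductive trees, and it is known that those trees can miss proofs, since term-matching never instantiates the fresh name (see~\cite{KP16,FK}). Completeness has been obtained by bringing in unification, as in structural resolution~\cite{FK} and in Bonchi and Zanasi's saturated semantics~\cite{BZ}. That leaves open whether the loss is peculiar to $P_{ff}$, or whether a better finitary functor on the same category would avoid it.

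In Section~\ref{sec:fin}, we show that the existence of the comonad is no obstacle. Although lax functor categories lack limits and colimits in general~\cite{BZ}, every finitary endofunctor, in the sense of Definition~\ref{def:rank}, has a cofree comonad. The earlier results~\cite{KP11,KP16,KP18} concern pointwise functors and particular constructions. We also show that every finitary functor has finite supports with respect to lax maps. Our lower bounds rest on that fact. They assume a countable signature with infinitely many ground terms.

In Section~\ref{sec:two}, we consider coalgebras on atoms, evaluated in two truth values, and ask for soundness and completeness under added facts. For GC, and distinct ground terms $a,b$, any such coalgebra must make $\con(a,b)$ depend directly on $\edge(a,t)$ and $\con(t,b)$ for every other ground term $t$. So the instantiations made in~\cite{KP11} are forced, and countable branching is optimal. We then characterise the programs for which some finitary functor suffices. Section~\ref{sec:pi} shows that no simple syntactic condition could do so: over $\{\mathtt 0,\mathtt s\}$, the property is $\Pi^0_4$-complete. In Section~\ref{sec:aux}, we allow auxiliary states and arbitrary observations, but bound the depth at which a proof must become visible. A finitary term-matching semantics then exists only if the atoms containing existential variables are redundant.

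Outside coalgebra, the closest work we know is Seda's~\cite{Seda}, which relates existential variables to continuity of a program's immediate consequence operator. Section~\ref{sec:aux} uses a finite-dependence argument of that kind. Sections~\ref{sec:two} and~\ref{sec:pi} ask a different question, as the one-step operator may be changed so long as its iteration is correct. Quantifying over added facts follows Sagiv's uniform equivalence~\cite{Sagiv}. Transformations that eliminate existential variables, e.g.,~\cite{AL}, introduce new predicates, which we admit only in Section~\ref{sec:aux}.

\section{Background: provability and laxness}\label{sec:back}

Throughout, $\Sigma$ is a countable signature with infinitely many ground terms. Programs are finite sets of Horn clauses unless we say otherwise, and atoms are built from $\Sigma$ and the predicates of the program at hand. In sets of facts and in interpretations, we identify atoms that differ by a renaming of variables. Each atom is then an instance of only finitely many atoms.

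A \emph{derivation} from $P$ is a finite tree of atoms in which each node and its children form an instance of a clause of $P$, as in~\cite[Definition~2]{KP16}. A single node has height $1$. For a set $\Gamma$ of atoms, $P+\Gamma$ denotes $P$ with the members of $\Gamma$ added as facts, and $\Cl(\Gamma)$ is the set of atoms derivable from $P+\Gamma$.

An \emph{interpretation} is a set of atoms, not necessarily ground, that is closed under substitution, cf.~\cite{FLPM}. We write ${\uparrow}\Gamma$ for the least one containing $\Gamma$. A \emph{model} of $P$ is an interpretation closed under all instances of clauses of $P$. So $\Cl(\Gamma)$ is the least model containing $\Gamma$.

Let $\ls$ be the Lawvere theory generated by $\Sigma$. We write all arrows in $\ls^{op}$, so $f:n\to m$ substitutes terms in $x_1,\ldots,x_m$ for $x_1,\ldots,x_n$. It is an \emph{injection} if those terms are distinct variables. An \emph{element} of a functor $H:\ls^{op}\to Poset$ is an element $x$ of some $H(n)$, and we write $f\cdot x$ for $H(f)(x)$. Subfunctors carry the induced order.

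\begin{definition}[\cite{KP16}]
The category $\Lax=Lax_{Inj}(\ls^{op},Poset)$ has functors $\ls^{op}\to Poset$ as objects. A map $\alpha:H\to K$ is a family of monotone functions $H(n)\to K(n)$ such that
\[
f\cdot\alpha(x)\leq\alpha(f\cdot x)
\]
for all $f$ and $x$, with equality when $f$ is an injection. It is \emph{strict} if equality always holds.
\end{definition}

Products in $\Lax$ are pointwise. The object $At$ sends $n$ to the discrete poset of atoms in $x_1,\ldots,x_n$, and $\two$ is constant at $\{0<1\}$. The maps $At\to\two$ are exactly the characteristic functions $\chi_I$ of interpretations $I$.

\section{Modelling branching by arbitrary finitary functors}\label{sec:fin}

As $\Lax$ is not cocomplete, we state finitariness concretely.

\begin{definition}\label{def:rank}
Let $\kappa$ be an infinite regular cardinal. An endofunctor $F$ on $\Lax$ has \emph{rank} $\kappa$ if, whenever $H$ is the union of a $\kappa$-directed family of subfunctors $H_j$,
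\begin{enumerate}
\item every element of $FH$ is the image of an element of some $FH_j$, and
\item if the images in $FH$ of two elements of $FH_j$ satisfy an inequality $f\cdot u\leq u'$, then so do their images in some $FH_k$ with $H_j\subseteq H_k$.
\end{enumerate}
It is \emph{finitary} if it has rank $\aleph_0$.
\end{definition}

If $F$ preserves strict maps, and its restriction to $[\ls^{op},Poset]$ preserves directed colimits, then $F$ is finitary in this sense. That covers $P_{ff}$, which is built from $P_f$ and colimits. In general we do not assume that $F$ preserves strict maps or the order between maps. Our lower bounds use only the first condition, a form of finite boundedness~\cite{AMSW}.

It is convenient to regard lax maps as homomorphisms. Let $\Str$ be the category of all $\mathbb N$-sorted structures $Z$ with a unary operation $i\cdot(-):Z(n)\to Z(m)$ for each injection $i:n\to m$, and a relation $R_f\subseteq Z(n)\times Z(m)$ for each arrow $f:n\to m$. No axioms are imposed. This category is locally finitely presentable~\cite{AR}. An object of $\Lax$ becomes a structure on putting
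\[
x\mathrel{R_f}y\quad\text{iff}\quad f\cdot x\leq y.
\]
A family of functions preserves $R_{id}$ iff it is monotone, and a monotone family preserves $R_f$ iff it satisfies the lax inequality for $f$. So $\Lax$ is a full subcategory of $\Str$.

The next construction adapts the lax morphism classifier of~\cite{BKP}. It makes $\Lax$ weakly reflective in $\Str$, in the terminology of~\cite{AR}.

\begin{lemma}\label{lem:Q}
For each structure $Z$, there are an object $QZ$ of $\Lax$ and a homomorphism $\eta:Z\to QZ$ such that
\begin{enumerate}
\item every element of $QZ$ has the form $f\cdot\eta(z)$, and
\item every homomorphism $\alpha:Z\to K$ with $K$ in $\Lax$ equals $\alpha^\flat\circ\eta$ for a strict map $\alpha^\flat:QZ\to K$.
\end{enumerate}
\end{lemma}

\begin{proof}
At sort $m$, take all pairs $(f,z)$ with $f:n\to m$ and $z\in Z(n)$, and put $g\cdot(f,z)=(gf,z)$. Take the least preorder preserved by this action in which $(f,x)\leq(id,y)$ whenever $x\mathrel{R_f}y$, and in which $(i,x)$ is equivalent to $(id,i\cdot x)$ for each injection $i$. Let $QZ$ be the quotient by the induced equivalence, and let $\eta(z)$ be the class of $(id,z)$. Given $\alpha$, the function $(f,z)\mapsto f\cdot\alpha(z)$ commutes with the action and respects the generating inequalities. So it induces $\alpha^\flat$. \qed
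\end{proof}

\begin{lemma}\label{lem:ret}
A retract in $\Str$ of an object of $\Lax$ is isomorphic to an object of $\Lax$.
\end{lemma}

\begin{proof}
A retract of $H$ is isomorphic to the induced substructure on the fixed points of an idempotent $e:H\to H$ in $\Lax$. For a fixed point $x$, put $f*x=e(f\cdot x)$. Laxness gives $f\cdot x\leq f*x$, with equality for injections, including identities. Hence, for a fixed point $y$, we have $f\cdot x\leq y$ iff $f*x\leq y$. Moreover,
\[
(gf)*x=e(g\cdot(f\cdot x))\leq e(g\cdot e(f\cdot x))\leq e(e(gf\cdot x))=(gf)*x,
\]
and the middle term is $g*(f*x)$. So the fixed points form a functor under $*$, and its associated structure is the induced one. \qed
\end{proof}

By a cofree comonad on $F$, we mean the comonad induced by a right adjoint to the forgetful functor from $F$-coalgebras.

\begin{theorem}\label{thm:cofree}
Every endofunctor on $\Lax$ that has a rank, in particular every finitary one, has a final coalgebra and a cofree comonad.
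\end{theorem}

\begin{proof}
We may take the rank $\kappa$ of $F$ to be uncountable. Let $\mathcal A$ be the full subcategory of $\Lax$ on the objects with fewer than $\kappa$ elements. It is essentially small, and its objects are $\kappa$-presentable in $\Str$, as $\ls$ is countable. So the left Kan extension
\[
\widehat FZ=\int^{K\in\mathcal A}\Str(K,Z)\cdot FK,
\]
calculated in $\Str$, preserves $\kappa$-filtered colimits.

Evaluation gives a map $\epsilon_H:\widehat FH\to FH$, natural in $H\in\Lax$, and invertible for $H\in\mathcal A$ by the Yoneda lemma. An arbitrary $H$ is the $\kappa$-directed union of its subfunctors in $\mathcal A$, and that union is a colimit in $\Str$. Definition~\ref{def:rank} says that $F$ takes it to a colimit in $\Str$, equations being covered by $f=id$ and antisymmetry. So every $\epsilon_H$ is invertible, and the $F$-coalgebras form a full subcategory of the $\widehat F$-coalgebras.

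Every accessible endofunctor on a locally presentable category has a final coalgebra~\cite{MP,Barr}. Let $z:Z\to\widehat FZ$ be final. By Lemma~\ref{lem:Q}, there is $c:QZ\to FQZ$ with
\[
c\circ\eta=\epsilon_{QZ}\circ\widehat F\eta\circ z.
\]
Thus $\eta$ is a map of $\widehat F$-coalgebras, and finality provides a retraction for it. By Lemma~\ref{lem:ret}, we may take $Z$ to lie in $\Lax$, so it is a final $F$-coalgebra.

For each $H$, the functor $H\times F(-)$ also has rank $\kappa$. Its final coalgebra is the value at $H$ of the required right adjoint. \qed
\end{proof}

So any finitary functor is a candidate to replace $P_{ff}$. We now identify a limitation that they all share.

\begin{definition}
A set $S$ of elements of $H$ \emph{supports} an element $u$ of $FH$ if $F\alpha(u)=F\beta(u)$ for all maps $\alpha,\beta:H\to K$ in $\Lax$ that agree on $S$.
\end{definition}

One cannot obtain a finite support just by finding a finitely generated subfunctor of $H$ from which $u$ comes. The object $At$ is itself finitely generated, and lax maps out of it are not determined on generators. One must first pass to $QH$.

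\begin{lemma}\label{lem:supp}
If $F$ is finitary, every element of $FH$ has a finite support.
\end{lemma}

\begin{proof}
For a finite set $S$ of elements of $H$, let $j_S:K_S\to QH$ be the inclusion of the subfunctor generated by $\eta(S)$. These subfunctors form a directed family with union $QH$. So, given $u$, we have $F\eta(u)=Fj_S(u')$ for some $S$ and $u'$. If $\alpha$ and $\beta$ agree on $S$, then $\alpha^\flat j_S=\beta^\flat j_S$ by strictness. Hence
$F\alpha(u)=F(\alpha^\flat j_S)(u')=F(\beta^\flat j_S)(u')=F\beta(u)$. \qed
\end{proof}

\section{Modelling provability with two truth values}\label{sec:two}

One reads success from an and-or tree by evaluating each node from the truth values of its children. For a general functor, an algebra on $\two$ plays that role.

\begin{definition}\label{def:two}
A \emph{two-valued semantics} consists of an endofunctor $F$ on $\Lax$, a coalgebra $p:At\to FAt$ and a map $v:F\two\to\two$. It determines an operator $T$ on interpretations by
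\[
\chi_{T(I)}=v\circ F\chi_I\circ p.
\]
It is \emph{adequate} for $P$ if, for every finite set $\Gamma$ of atoms, the sequence $I_0={\uparrow}\Gamma$, $I_{k+1}=I_k\cup T(I_k)$ has union $\Cl(\Gamma)$.
\end{definition}

All three components may depend on $P$, and the number of steps is unrestricted. The quantification over $\Gamma$ excludes the coalgebra that merely labels each atom with its truth value.

\begin{example}\label{ex:andor}
For a poset $Y$, take the finite sets of finite subsets of $Y$, preordered by
\[
U\leq U'\quad\text{iff}\quad\forall u\in U\ \exists u'\in U'\ \forall y'\in u'\ \exists y\in u.\ y\leq y',
\]
and let $E(Y)$ be the associated poset. Define $E_c(Y)$ likewise, with $U$ countable. Both act on maps by image and preserve the order between maps. So they act pointwise on $\Lax$, with ranks $\aleph_0$ and $\aleph_1$ respectively. Put $v(U)=\bigvee_{u\in U}\bigwedge u$.

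These are the functors $P_fP_f$ and $P_cP_f$ of~\cite{KP16} with the inner order changed. The order used there identifies $\{\emptyset,\{y\}\}$ with $\{\{y\}\}$, so $v$ would not be well defined.

Given $P$, let $p(A)$ be the set of bodies of those clause instances that have head $A$ and contain only variables occurring in $A$. Then $f\cdot p(A)\subseteq p(f\cdot A)$, with equality for injections, so $p:At\to E_cAt$ is a map in $\Lax$. An atom lies in $T(I)$ iff it is the head of a clause instance with body in $I$, because any additional variables can be replaced by a ground term. So $(E_c,p,v)$ is adequate for every $P$.

Call a possibly infinite program \emph{locally finite} if each atom is an instance of the heads of only finitely many clauses. For a locally finite program without existential variables, each $p(A)$ is finite, and $(E,p,v)$ is adequate.
\end{example}

For GC, the countability in this example cannot be removed.

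\begin{theorem}\label{thm:gc}
Let $(F,p,v)$ be any adequate two-valued semantics for GC, and let $a,b$ be distinct ground terms. Every support of $p(\con(a,b))$ contains $\edge(a,t)$ and $\con(t,b)$, each as an element of some $At(n)$, for every ground term $t\notin\{a,b\}$. Hence $F$ is not finitary, and the least possible rank is $\aleph_1$.
\end{theorem}

\begin{proof}
Put $A=\con(a,b)$ and $I={\uparrow}\Gamma$, where
\[
\Gamma=\{\con(x,x),\ \edge(a,t),\ \con(a,t),\ \con(t,b)\}.
\]
Then $\Cl(\Gamma)\setminus I=\{A\}$. So $A\in T(I)$, as otherwise the sequence in Definition~\ref{def:two} would be constant.

Let $B$ be $\edge(a,t)$ or $\con(t,b)$. Then $I\setminus\{B\}={\uparrow}(\Gamma\setminus\{B\})$ is a model not containing $A$, so $A\notin T(I\setminus\{B\})$. The characteristic maps of $I$ and $I\setminus\{B\}$ differ only at $B$, so $B$ belongs to every support of $p(A)$. The last sentence follows from Lemma~\ref{lem:supp} and Example~\ref{ex:andor}. \qed
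\end{proof}

The proof used interpretations that fall short of being models by one fixed atom, for reasons that no finite set of atoms accounts for. With finite sets in place of that one atom, this is the only obstruction.

To show that, we use implicational bases, cf.~\cite{Wild}. A \emph{rule} of $P$ is a pair $(\Delta,A)$ with $\Delta$ finite and $A\in\Cl(\Delta)$. Its \emph{premises} are the members of $\Delta$ and its \emph{conclusion} is $A$. A set $\mathcal B$ of rules is a \emph{basis} if every interpretation closed under $\mathcal B$ is a model. Equivalently, for every rule $(\Delta,A)$, there is a finite \emph{deduction} of $A$ from $\Delta$ using substitution and rules in $\mathcal B$.

\begin{theorem}\label{thm:char}
For a program $P$, the following are equivalent.
\begin{enumerate}
\item $P$ has an adequate two-valued semantics with a finitary functor.
\item For every finite set $D$ of atoms, some basis has only finitely many rules with conclusion in $D$.
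\item For every finite set $D$ of atoms, there is a finite set $S$ such that every interpretation $I$ with $\Cl(I)\setminus I=D$ satisfies $D\subseteq\Cl(I\cap S)$.
\item $P$ has the same models as a locally finite, possibly infinite, program without existential variables.
\item $P$ has an adequate two-valued semantics with the functor $E$.
\end{enumerate}
\end{theorem}

\begin{proof}
$(1\Rightarrow2)$ By Lemma~\ref{lem:supp}, for each atom $A$, we may choose a finite support of $p(A)$. Let $S_A$ be the set of atoms in it. Whether $A\in T(I)$ depends only on $I\cap S_A$. Let $\mathcal B$ consist of the rules $(\Delta,A)$ with $\Delta\subseteq S_A$. It has finitely many rules with any given conclusion.

Suppose $A\in T(I)$, and put $\Delta=I\cap S_A$. Since ${\uparrow}\Delta\cap S_A=I\cap S_A$, we have $A\in T({\uparrow}\Delta)\subseteq\Cl(\Delta)$, so $(\Delta,A)\in\mathcal B$. Thus, if an interpretation $J$ is closed under $\mathcal B$, then $I\subseteq J$ implies $T(I)\subseteq J$. By adequacy, $\Cl(\Gamma)\subseteq J$ for all finite $\Gamma\subseteq J$. So $J$ is a model, and $\mathcal B$ is a basis.

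$(2\Rightarrow3)$ Take a basis $\mathcal B$ for $D$ as in (2), and let $S$ be the set of all premises of its rules with conclusion in $D$. Suppose $\Cl(I)\setminus I=D$, and put $J=I\cup\Cl(I\cap S)$, an interpretation contained in $\Cl(I)$.

Let $(\Delta,A)\in\mathcal B$ with $\Delta\subseteq J$. Then $A\in I\cup D$. If $A\in D$, then $\Delta\subseteq J\cap S\subseteq\Cl(I\cap S)$, so $A\in\Cl(I\cap S)$. In either case $A\in J$. So $J$ is a model, whence $J=\Cl(I)$ and $D\subseteq\Cl(I\cap S)$.

$(3\Rightarrow4)$ We first construct a single basis $\mathcal B$ with finitely many rules for each conclusion. If there are finitely many atoms, take all rules. Otherwise, enumerate the atoms without repetition as $A_1,A_2,\ldots$ and the rules as $\rho_1,\rho_2,\ldots$. We choose finite sets $S_1\subseteq S_2\subseteq\cdots$ such that $S_n$ witnesses (3) for every $D\subseteq\{A_1,\ldots,A_n\}$. A finite superset of a witness is a witness, so we are free to enlarge each $S_n$ when we choose it.

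Suppose $S_1,\ldots,S_n$ have been chosen. Let $\mathcal B_n$ consist of the rules $(\Delta,A_i)$ for which $i>n$ or $\Delta\subseteq S_i$. We claim that $\mathcal B_n$ is a basis. If an interpretation $I$ is closed under it, then $D=\Cl(I)\setminus I$ is contained in $\{A_1,\ldots,A_n\}$. Suppose $D$ is non-empty, and let $i$ be greatest with $A_i\in D$. By the choice of $S_i$, the pair $(I\cap S_i,A_i)$ is a rule, and it lies in $\mathcal B_n$. So $A_i\in I$, a contradiction. This proves the claim. Now choose a deduction of $\rho_n$ from $\mathcal B_n$, and include all its atoms in $S_{n+1}$.

Let $\mathcal B$ consist of the rules $(\Delta,A_i)$ with $\Delta\subseteq S_i$. Every rule $(\Delta,A_i)$ in the chosen deduction of $\rho_n$ lies in $\mathcal B$. For $i\leq n$, that holds by definition of $\mathcal B_n$, and for $i>n$, it holds because $\Delta\subseteq S_{n+1}\subseteq S_i$. So $\mathcal B$ is a basis of the required kind.

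For each $(\Delta,A)\in\mathcal B$, choose a derivation of $A$ from $P+\Delta$, and replace all its variables that do not occur in $A$ by a ground term. Let $B_1,\ldots,B_l$ be the leaves justified by facts in $\Delta$, and put the clause $A\gets B_1,\ldots,B_l$ into a program $P'$. It has no existential variables. As each atom is an instance of finitely many atoms, $P'$ is locally finite. Derivations are stable under substitution, so every model of $P$ is a model of $P'$. Conversely, each $B_j$ lies in ${\uparrow}\Delta$, so every model of $P'$ is closed under $\mathcal B$ and is a model of $P$.

Finally, $(4\Rightarrow5)$ is Example~\ref{ex:andor}, and $(5\Rightarrow1)$ is immediate. \qed
\end{proof}

So, for two-valued adequacy, no finitary functor handles a program that plain finite and-or branching cannot. In particular, fresh names add nothing.

\begin{example}
Over $\{\mathtt0,\mathtt s\}$, Down satisfies (4). An interpretation containing some $\mathtt r(t)$ contains $\mathtt r(n)$ for a numeral $n$. If it is closed under the second clause, it contains $\mathtt{r(0)}$. So the first clause may be replaced by $\mathtt q\gets\mathtt{r(0)}$.
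\end{example}

\section{Recognising the programs that have finitary semantics}\label{sec:pi}

In this section, $\Sigma=\{\mathtt0,\mathtt s\}$, and we identify numbers with numerals.

Let $W\subseteq\mathbb N^2$ be recursively enumerable. We recall the standard way to define $W$ without existential variables. Take a register machine that halts exactly on $W$, and a predicate $\mathtt m_j$ for each instruction $j$, with one argument for each register. An increment gives a clause $\mathtt m_j(\ldots,x,\ldots)\gets\mathtt m_k(\ldots,\mathtt s(x),\ldots)$. A test-and-decrement gives two clauses,
\[
\mathtt m_j(\ldots,\mathtt0,\ldots)\gets\mathtt m_k(\ldots,\mathtt0,\ldots),\qquad
\mathtt m_j(\ldots,\mathtt s(x),\ldots)\gets\mathtt m_l(\ldots,x,\ldots),
\]
and the halting instruction gives a fact. Add $\mathtt w(x,y)\gets\mathtt m_0(x,y,\mathtt0,\ldots,\mathtt0)$. Then $\mathtt w(i,n)$ is derivable iff $(i,n)\in W$.

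Let $P_W$ consist of those clauses and the following ones, of which only (e) has an existential variable.
\[
\begin{array}{ll}
\text{(a)}&\mathtt{q(x)\gets u(x,0)}\qquad\qquad\ \ \mathtt{q(x)\gets u(x,x)}\\
\text{(b)}&\mathtt{u(x,y)\gets u(x,s(y))}\qquad\mathtt{u(x,s(y))\gets u(x,y)}\\
\text{(c)}&\mathtt{u(x,y)\gets r(x,y),w(x,y)}\\
\text{(d)}&\mathtt{u(x,y)\gets r(x,y),r(s(x),y)}\\
&\mathtt{u(x,y)\gets r(x,y),r(s(x),s(y))}\\
\text{(e)}&\mathtt{q(x)\gets r(x,z)}
\end{array}
\]
Clauses (a)--(c) make the instance of (e) at $(i,n)$ redundant when $(i,n)\in W$. Clauses (d) deal with non-ground instances. Put $N_i=\{n\mid(i,n)\notin W\}$.

\begin{lemma}\label{lem:PW}
Any witness $S$ for $D=\{\mathtt q(i)\}$ in Theorem~\ref{thm:char}(3) contains $\mathtt r(i,n)$ for all $n\in N_i$. Moreover, $P_W$ satisfies the conditions of that theorem iff every $N_i$ is finite.
\end{lemma}

\begin{proof}
The least model $M$ contains no atom with predicate $\mathtt q$, $\mathtt r$ or $\mathtt u$. For $n\in N_i$, put $I=M\cup\{\mathtt r(i,n)\}$. Clause (c) does not apply to $I$, since $\mathtt w(i,n)\notin M$. Nor do clauses (d), which need two distinct $\mathtt r$-atoms. So $\Cl(I)\setminus I=\{\mathtt q(i)\}$. If $\mathtt r(i,n)\notin S$, then $\Cl(I\cap S)=M$, which does not contain $\mathtt q(i)$. This proves the first assertion, and hence the necessity of finiteness.

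Let $P'$ be $P_W$ with (e) replaced by the clauses $\mathtt q(i)\gets\mathtt r(i,n)$ for all $i$ and all $n\in N_i$. If every $N_i$ is finite, $P'$ is locally finite. It has no existential variables, and every model of $P_W$ is a model of it.

Conversely, let $I$ be a model of $P'$ with $\mathtt r(t,t')\in I$. We must show $\mathtt q(t)\in I$. If $t'$ has a variable not in $t$, substitute $\mathtt0$ for it. Three cases remain.
\begin{itemize}
\item Both terms are numerals. If $(t,t')\notin W$, a new clause applies. Otherwise (c) gives $\mathtt u(t,t')$, then (b) gives $\mathtt u(t,\mathtt0)$, and (a) gives $\mathtt q(t)$.
\item $t=\mathtt s^k(x)$ and $t'$ is a numeral. Substituting $\mathtt s(x)$ for $x$ gives $\mathtt r(\mathtt s(t),t')\in I$. So (d) gives $\mathtt u(t,t')$, and we continue as before.
\item $t=\mathtt s^k(x)$ and $t'=\mathtt s^l(x)$. The same substitution gives $\mathtt r(\mathtt s(t),\mathtt s(t'))\in I$. So (d) gives $\mathtt u(t,t')$, then (b) gives $\mathtt u(t,t)$, and (a) gives $\mathtt q(t)$.
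\end{itemize}
Thus $P_W$ satisfies Theorem~\ref{thm:char}(4). \qed
\end{proof}

\begin{theorem}\label{thm:pi}
The set of programs over $\{\mathtt0,\mathtt s\}$ that have an adequate two-valued semantics with a finitary functor is $\Pi^0_4$-complete under many-one reductions.
\end{theorem}

\begin{proof}
A set of rules containing a basis is a basis. So Theorem~\ref{thm:char}(2) says that for every finite $D$ there is a finite set $R$ of pairs such that
\begin{itemize}
\item each member of $R$ is a rule, and
\item each rule has a deduction using $R$ and rules with conclusion outside $D$.
\end{itemize}
Being a rule is $\Sigma^0_1$, as is having such a deduction. So the two conditions together are $\Pi^0_2$, and the whole statement is $\Pi^0_4$.

The set of indices of cofinite recursively enumerable sets is $\Sigma^0_3$-complete~\cite[Chapter~IV]{Soare}. So, for any $\Pi^0_4$ set $X$, there are uniformly recursively enumerable sets $V_{e,i}$ such that $e\in X$ iff $V_{e,i}$ is cofinite for every $i$. Send $e$ to $P_W$, where $W=\{(i,n)\mid n\in V_{e,i}\}$. By Lemma~\ref{lem:PW}, this is a reduction. \qed
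\end{proof}

Even when finite branching is possible, it may have to grow very fast.

\begin{corollary}
There is a program over $\{\mathtt0,\mathtt s\}$ that has an adequate two-valued semantics with a finitary functor, but for which, in every such semantics, the least size of a support of $p(\mathtt q(i))$ is bounded by no computable function of $i$.
\end{corollary}

\begin{proof}
Let $N_i=\{n\mid h_i\leq n<2h_i\}$ if the $i$-th Turing machine halts on empty input after exactly $h_i$ steps, and let $N_i=\emptyset$ if it does not halt. The corresponding $W$ is decidable, and $P_W$ has such a semantics by Lemma~\ref{lem:PW}. The proof of $(1\Rightarrow2\Rightarrow3)$ in Theorem~\ref{thm:char} shows that the atoms in any finite support of $p(\mathtt q(i))$ form a witness for $\{\mathtt q(i)\}$. So, if the $i$-th machine halts, that support has at least $h_i$ elements. A computable bound would decide the halting problem. \qed
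\end{proof}

\section{Modelling provability with auxiliary states}\label{sec:aux}

One might hope to escape Theorem~\ref{thm:gc} by using states other than atoms, or by inspecting a tree as a whole. We now allow both, and let the added facts alter the coalgebra itself.

A coalgebra $p:H\to FH$ has \emph{approximants} $p_{[d]}:H\to H_{[d]}$, defined as in~\cite{KP16} by
\[
H_{[0]}=H,\quad H_{[d+1]}=H\times FH_{[d]},\qquad
p_{[0]}=id,\quad p_{[d+1]}=\langle id,Fp_{[d]}\circ p\rangle.
\]
For and-or branching, $p_{[d]}(h)$ represents the tree for $h$ cut off after $d$ steps.

\begin{definition}
A \emph{finitary tree semantics} consists of a finitary endofunctor $F$ on $\Lax$, an object $H$, an element $\iota A$ of $H$ for each atom $A$, and a coalgebra $p^\Gamma:H\to FH$ for each finite set $\Gamma$ of atoms.
\begin{itemize}
\item It is \emph{term-matching} if, for each element $h$ of $H$, there is a finite set $N$ of atoms such that $p^\Gamma(h)$ depends only on $\Gamma\cap N$.
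\item It \emph{detects the proofs of $P$ at bounded depth} if, for all $A$ and $k$, there is $d$ such that $p^\Gamma_{[d]}(\iota A)\neq p^\Delta_{[d]}(\iota A)$ whenever $A$ has a derivation of height at most $k$ from $P+\Gamma$ and has no derivation from $P+\Delta$.
\end{itemize}
\end{definition}

The semantics of~\cite{KP16} is term-matching, with $H=At$ and $p^\Gamma$ the coalgebra for $P+\Gamma$: take $N$ to be the set of atoms of which $h$ is an instance. The same holds for Example~\ref{ex:andor} when $P$ has no existential variables.

By a \emph{test}, we mean any function from finite sets of atoms to $\{0,1\}$.

\begin{lemma}\label{lem:test}
In a finitary tree semantics, suppose that, for each $h$, the value $p^\Gamma(h)$ is determined by the outcomes on $\Gamma$ of finitely many tests from a class $\mathcal T$. Then the same holds for $p^\Gamma_{[d]}(h)$, for each $h$ and $d$.
\end{lemma}

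\begin{proof}
We use induction on $d$, the case $d=0$ being trivial. As $\Gamma$ varies, $p^\Gamma(h)$ takes finitely many values. By Lemma~\ref{lem:supp}, one finite set $S$ supports them all. Take the tests for $p^\Gamma(h)$ together with those for $p^\Gamma_{[d]}(h')$, for all $h'\in S$. If $\Gamma$ and $\Delta$ agree on those tests, then $p^\Gamma(h)=p^\Delta(h)$, and the maps $p^\Gamma_{[d]}$ and $p^\Delta_{[d]}$ agree on a support of that element. So $p^\Gamma_{[d+1]}(h)=p^\Delta_{[d+1]}(h)$. \qed
\end{proof}

Let $P^\circ$ be obtained from $P$ by deleting, from the body of each clause, every atom that contains an existential variable.

\begin{theorem}\label{thm:depth}
Some finitary term-matching tree semantics detects the proofs of $P$ at bounded depth if and only if $P$ and $P^\circ$ have the same models.
\end{theorem}

\begin{proof}
Suppose there is such a semantics. Every model of $P^\circ$ is a model of $P$. For the other inclusion, take a clause
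\[
A\gets B_1,\ldots,B_l,C_1,\ldots,C_m
\]
of $P$, where the $C_j$ are the atoms containing existential variables, and a substitution $\theta$ for the variables of $A$. Put $\Delta=\{\theta B_1,\ldots,\theta B_l\}$. It suffices to prove $\theta A\in\Cl(\Delta)$.

For a ground term $t$, extend $\theta$ to $\theta_t$ by sending each existential variable to $t$, and put $\Gamma_t=\Delta\cup\{\theta_tC_1,\ldots,\theta_tC_m\}$. Then $\theta A$ has a derivation of height at most $2$ from $P+\Gamma_t$. Let $d$ be the depth provided for $\theta A$ and $k=2$. By Lemma~\ref{lem:test}, applied to membership tests, $p^\Gamma_{[d]}(\iota\theta A)$ depends only on $\Gamma\cap N$ for some finite $N$. Choose $t$ that occurs in no atom of $N$. Then $\Gamma_t\cap N=\Delta\cap N$, so the approximants for $\Gamma_t$ and $\Delta$ agree at $\iota\theta A$. Hence $\theta A$ is derivable from $P+\Delta$.

Conversely, suppose the models agree. Let $p^\Gamma:At\to EAt$ be the coalgebra of Example~\ref{ex:andor} for $P^\circ+\Gamma$, and let $\iota A$ represent $A$. Define $e_d:At_{[d]}\to\two$ by $e_0=0$ and $e_{d+1}=v\circ Ee_d\circ\pi_2$. By induction, $e_d\circ p^\Gamma_{[d]}$ is the characteristic map of the atoms with a derivation of height at most $d$ from $P^\circ+\Gamma$. A derivation from $P+\Gamma$ can be pruned to one from $P^\circ+\Gamma$, while $P+\Delta$ and $P^\circ+\Delta$ derive the same atoms. So $d=k$ suffices. \qed
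\end{proof}

Both GC and Down fail this condition. Indeed, the finitely branching semantics of Down takes $n+1$ steps to obtain $\mathtt q$ from $\mathtt r(n)$, where Down itself takes one.

For GC, the obstruction extends beyond term-matching. Call a test \emph{single-predicate} if it depends only on the facts with one fixed predicate symbol. An example is whether a given atom \emph{unifies} with some fact.

\begin{proposition}
No finitary tree semantics in which each $p^\Gamma(h)$ is determined by finitely many single-predicate tests detects the proofs of GC at bounded depth.
\end{proposition}

\begin{proof}
Put $A=\con(a,b)$, with $a,b$ distinct and ground, and fix $d$. By Lemma~\ref{lem:test}, finitely many single-predicate tests determine $p^\Gamma_{[d]}(\iota A)$. So there are distinct ground terms $t,t'\notin\{a,b\}$ such that $\{\edge(a,t)\}$ and $\{\edge(a,t')\}$ agree on all those tests. Then so do
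\[
\Gamma=\{\edge(a,t),\con(t,b)\},\qquad\Delta=\{\edge(a,t'),\con(t,b)\}.
\]
But $A$ has a derivation of height $2$ from $\mathrm{GC}+\Gamma$, and none from $\mathrm{GC}+\Delta$. \qed
\end{proof}

\section{Conclusions}

The existence of the cofree comonad in~\cite{KP16} extends to every finitary endofunctor on $Lax_{Inj}(\ls^{op},Poset)$. But when there are infinitely many ground terms, none of those functors gives an adequate two-valued semantics for GC. The programs for which one does are exactly those with a locally finite presentation free of existential variables. With auxiliary states, term-matching and bounded depth, only programs whose existential atoms are redundant can be handled.

The lower bounds leave two routes open. One combines auxiliary states with unbounded depth, so that the values of an existential variable can be enumerated one at a time. The other lets a subgoal pass on its answer substitutions, as saturated semantics~\cite{BZ} does. Our results thus support the view of~\cite{KP16,KP18} that laxness and saturation are complementary: for programs such as GC, changing the finitary functor cannot by itself do the work of saturation.

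\end{document}
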